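# The Edge Density Profile: Scan Tests Are Nearly Optimal in Positive Combinatorial Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider detecting an unknown member of a family of graphs from samples of a graphical model. Known computational-statistical tradeoffs for this task are matched by tests only for special families. We treat arbitrary families, assuming that the signal is positive. This covers attractive Gaussian graphical models and ferromagnets at high temperature, and combinatorial testing in Gaussian white noise.

Our main theorem is an analogue of the Kahn–Kalai theorem for detection. If any test succeeds, then a scan of weighted sums, calibrated by a union bound, succeeds with logarithmically more samples. The logarithm is necessary. Likewise, a scan of size $d^{O(D)}$ matches every polynomial of degree $D$. A single function of the family, its edge density profile, determines both the information-theoretic limit and the statistical query limit at every budget, up to logarithmic factors.

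## 1. Introduction

Many questions about a graphical model concern a hidden substructure, such as a clique, a path or a hub. Given a family $\mathcal E$ of edge sets on $d$ vertices, we want to tell the empty graph from an unknown member of $\mathcal E$. Lu et al. (2018) asked how the structure of $\mathcal E$ determines the number of samples needed, with and without a computational budget. They proposed the weak and strong edge densities, proved a lower bound in an oracle model, and matched it in three examples.

Their tests are scans: they compute a list of sums of sample covariances and compare each with a threshold set by a union bound. Scans recur throughout combinatorial testing (Addario-Berry et al., 2010), but the list and the matching lower bound are found separately for each family. For signals of arbitrary sign there can be no general theorem, since the chi-square test can beat such scans by a polynomial factor. We show that there is one for positive signals.

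**Our Contribution:** First, for every family of positive alternatives supported on at most $s$ vertices, some scan attains the information-theoretic sample size within a factor $O(\log(s\log d))$. No symmetry or sparsity is required, and $s=d$ is allowed. For families of $K$-sets in white noise the factor is $O(\log K)$, whatever the ambient dimension. We construct families on which a factor of order $\log K$ is lost.

Second, we define an edge density profile $\mu(T)$. Up to logarithmic factors and polynomial changes in $T$, the sample size needed with $T$ oracle queries is $1/\mu(T)$, and the information-theoretic sample size is $1/\mu(\infty)$. Any successful low-degree polynomial can be converted into a scan. As an application, we compute the whole tradeoff for every hidden hypergraph.

**Related Work:** Lower bounds based on the overlap $|S\cap S'|$ of two random alternatives go back to Arias-Castro et al. (2008). Addario-Berry et al. (2010) ask for the critical signal strength of a general class and obtain it in many examples. For graphical models, see Neykov et al. (2019), Cao et al. (2022) and Jin et al. (2020).

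For a relabeled copy of one graph, Yu et al. (2024) show that star counts are optimal among constant-degree polynomials. Elimelech & Huleihel (2025) analyze arbitrary planted subgraphs of random graphs. Choi et al. (2026) find polynomial-order thresholds for various relabeling-invariant classes in Gaussian noise. For general Gaussian shifts, Abdalla et al. (2026) give geometric criteria, and a recent preprint (arXiv:2612.47594) compares the testing affinity with the optimized second moment. We ask a different question, namely whether tests as simple as scans always suffice.

Our oracle lower bound follows the average-correlation method of Feldman et al. (2013). Brennan et al. (2021) relate low-degree bounds to a statistical dimension defined by arbitrary events on *pairs* of alternatives. The failure of such a bound does not supply a query algorithm, and for signed signals query algorithms can be polynomially weaker (Dudeja & Hsu, 2021).

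Our main new step shows that, for positive signals, average correlations within subfamilies control all overlap moments. It reweights the prior by monomials. This device comes from dependent random choice, in particular the sifting argument of Kelley & Meka (2023), and also appears in Barak et al. (2014). The form of our theorem follows the conjecture of Kahn & Kalai (2007), proved by Park & Pham (2024). We do not use their result.

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The order $\ge$ on arrays is entrywise, and $\succeq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants.

**Organization:** §2 defines the problems and the models of computation. §3 states the results and proves the key lemma. The appendix contains the remaining proofs.

## 2. Background

### 2.1. Combinatorial Inference Problems

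We observe $n$ independent samples from a null law $P_0$ or from one of the alternatives $P_v$, $v\in\mathcal V$. The minimax risk is
$$R_n=\inf_\psi\Big[P_0(\psi=1)+\max_{v\in\mathcal V}P_v(\psi=0)\Big],$$
and $n^*$ is the least $n$ with $R_n\le1/2$.

**Definition 1 (Positive Problem).** A positive problem has a finite set $\mathcal V\subset[0,\infty)^p\setminus\{0\}$ and a feature map $\phi$ with $\mathbb E_0\phi=0$ and $\mathbb E_v\phi=v$. It is of one of four types.

- **(W) White noise.** Here $P_0=N(0,I_p)$, $P_v=N(v,I_p)$ and $\phi(x)=x$.

In the other types, $X\in\mathbb R^d$ is centered with covariance $I+\Delta$, the null is the model with $\Delta=0$, and $p=d^2$, $\phi(x)=xx^\top-I$, $v=\Delta$.

- **(G) Attractive Gaussian graphical models.** The precision matrix is $I-J$, with $J\ge0$ and $\|J\|_{\rm op}\le1/3$. Thus $\Delta=J+J^2+\cdots\ge0$.
- **(S) Sign-coherent Gaussian models.** We have $\|\Delta\|\le1/2$, and no entry of $\Delta$ is positive under one alternative and negative under another. We flip the negative coordinates of $v$ and $\phi$, which preserves inner products.
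- **(F) Ferromagnets.** Each alternative is a ferromagnetic Ising model without external field, with $\|\Delta\|\le1/2$.

Let $K$ be the largest number of nonzero entries of any $v\in\mathcal V$, and set
$$m=\max\{3,\ K,\ \log p,\ \log|\mathcal V|\}.$$
If there is one alternative per graph and each graph spans at most $s$ vertices, then $\log m\le C\log(s\log d)$.

Type (W) with $v=\theta\mathbf 1_S$ is the model of Addario-Berry et al. (2010). Lu et al. (2018) use the precision matrix $I+\theta A_S$, where $A_S$ is the adjacency matrix and $\theta\le1/(8s)$. Their clique problem has type (S). Any family contained in a fixed bipartite graph has type (G) after negating one side. For an arbitrary family, $n$ samples of their model are within total variation $C\sqrt n\,\theta^2\|A_S^2\|$ of the type (S) model $N(0,I-\theta A_S)$, by Pinsker's inequality.

### 2.2. Computational Models

Let $\bar\phi$ be the sample average of $\phi$.

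**Definition 2 (Scan).** A scan is a finite list of half-spaces $H_j\subset\mathbb R^p$. It rejects if $\bar\phi$ lies in one of them. It *covers* $\mathcal V$ if
$$\sum_jP_0(\bar\phi\in H_j)\le\tfrac14\qquad\text{and}\qquad\max_jP_v(\bar\phi\in H_j)\ge\tfrac34\quad\text{for all }v\in\mathcal V .$$
We write $n_{\rm scan}$ for the least $n$ at which a covering scan exists.

Thus each alternative must be exposed by a single statistic. Clearly $n^*\le n_{\rm scan}$.

**Definition 3 (Statistical Query Oracle).** An algorithm adaptively submits at most $T$ functions $g$ with values in $[0,1]$. If the $j$th has mean $a$, the oracle may return any number within
$$\tau_j=\max\Big\{\frac{\ell_j}{2n},\ \sqrt{\frac{2\ell_j\,a(1-a)}{n}}\Big\},\qquad \ell_j=\log(mj),$$
of $a$.

After rescaling, the oracle of Lu et al. has the same tolerance with $\log(T/\xi)$ in place of $\ell_j$, where $\xi$ is its tail probability. For $\xi\le1/m$ ours is at least as accurate, so our lower bound also holds for theirs.

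**Definition 4 (Separating Polynomial).** A polynomial $f$ in the entries of the $n$ samples *separates* if $\mathbb E_vf-\mathbb E_0f\ge\sqrt{\operatorname{Var}_0f}>0$ for every $v\in\mathcal V$.

This is a weak form of the usual low-degree criterion (Kunisky et al., 2019), since nothing is required of the variance under the alternative. All three models are nonuniform: the test may depend arbitrarily on $\mathcal V$.

## 3. Main Results

### 3.1. General Lower Bounds

For a prior $\pi$ on $\mathcal V$ and a subfamily $\mathcal B$ of positive mass, let $w_{\mathcal B}=\mathbb E_\pi[v\mid v\in\mathcal B]$.

**Definition 5 (Edge Density Profile).** For $1\le T\le\infty$,
$$\mu(T)=\inf_\pi\ \max_{\mathcal B:\ \pi(\mathcal B)\ge1/T}\ \frac{\|w_{\mathcal B}\|^2}{\log(m/\pi(\mathcal B))}.$$

Taking $\mathcal B=\mathcal V$ shows that $\mu(T)>0$. When $v=\theta\mathbf 1_S$, the numerator is $\theta^2$ times the average number of edges shared by two members of $\mathcal B$. The denominator is the cost of locating $\mathcal B$.

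For example, let $\mathcal B$ consist of the copies of a pattern that contain a fixed subgraph $F$. The numerator is at least $\theta^2|F|$, and under the uniform prior the denominator is $O(|V(F)|\log d)$. Allowing every $F$ produces the strong edge density. Allowing only bounded $F$ produces a constant, as the weak edge density does.

**Theorem 6.** *In every positive problem the following hold.*

1. *$R_n\ge1-C\sqrt{n\,\mu(\infty)\log m}$.*
2. *If $T\ge\max\{2p,m^{4D}\}$ and $n\,\mu(T)\log m\le c$, then no polynomial of degree at most $D$ separates.*
3. *If $\|v\|\le1/2$ on $\mathcal V$ and $n\,\mu(m^2T^2)<1/30$, then every algorithm with $T$ queries has risk at least one against some valid oracle.*

The proof is in Appendix A. The profile controls only linear functionals of $v$, whereas parts 1 and 2 require high moments of $\langle v,v'\rangle$ for independent copies $v,v'$. The next lemma connects the two.

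**Lemma 7 (Sifting).** *Let $v\ge0$ be a random vector with $\|v\|_1\le B$, and let $b\ge1$. Suppose that for every unit vector $u$ and every $1\le k\le D$,*
$$\mathbb P\big(\langle u,v\rangle>\sqrt{kb}\big)\le2B^{-2k}.$$
*Then $\mathbb E\langle v,v'\rangle^k\le k!\,(6b)^k$ for every $k\le D$.*

*Proof.* Let $a_k=\mathbb E\langle v,v'\rangle^k$. For $\alpha\in[p]^{k-1}$ put $v^\alpha=\prod_iv_{\alpha_i}$ and $h_\alpha=\mathbb E[v^\alpha v]$. Expanding $k-1$ factors of the inner product gives
$$a_{k-1}=\sum_\alpha(\mathbb Ev^\alpha)^2,\qquad a_k=\sum_\alpha\|h_\alpha\|^2.\tag{1}$$
Choose a unit vector $u_\alpha$ with $\langle u_\alpha,h_\alpha\rangle=\|h_\alpha\|$. Because $v^\alpha\ge0$,
$$\|h_\alpha\|=\mathbb E[v^\alpha\langle u_\alpha,v\rangle]\le\sqrt{kb}\;\mathbb Ev^\alpha+e_\alpha,\qquad e_\alpha=B\,\mathbb E\big[v^\alpha\mathbf 1\{\langle u_\alpha,v\rangle>\sqrt{kb}\}\big].$$
Since $v^\alpha\le B^{k-1}$, the hypothesis gives $e_\alpha\le2B^{-k}$. Since $\sum_\alpha v^\alpha=\|v\|_1^{k-1}$, we also have $\sum_\alpha e_\alpha\le B^k$. Hence $\sum_\alpha e_\alpha^2\le2$. By (1) and the triangle inequality,
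$$\sqrt{a_k}\le\sqrt{kb\,a_{k-1}}+\sqrt2 .$$
The claim follows by induction from $a_0=1$, using $(1+\sqrt2)^2<6$. ∎

### 3.2. Upper Bounds

A *template* is a vector $w\ge0$. Its half-space is $\{y:\langle w,y\rangle\ge\|w\|^2/4\}$.

**Theorem 8.** *For every positive problem and every $T$, there is a finite set of at most $p+4m^2T$ templates whose scan has risk at most $C/(n\mu(T))$. The scan covers $\mathcal V$ when $n\mu(T)\ge C$.*

*If $\|v\|\le1/2$ on $\mathcal V$ and $n\mu(T)\ge C\log^2(2n)$, then one oracle query per template gives risk zero.*

The templates are single entries and averages of subfamilies, chosen greedily (Appendix B). The factor $\log^2(2n)$ comes from truncating the queries, as in Lu et al. Theorems 6 and 8 show that, up to logarithmic factors, the oracle model has a computational-statistical gap exactly when $\mu(T)\ll\mu(\infty)$ for polynomial $T$. They also lead to our main result.

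**Theorem 9 (Scans Are Nearly Optimal).**

1. *Every positive problem satisfies $n^*\le n_{\rm scan}\le C\,n^*\log m$.*
2. *If a polynomial of degree $D$ separates with $n$ samples, then a scan with at most $9m^2\max\{p,m^{4D}\}$ templates covers $\mathcal V$ with $\lceil Cn\log m\rceil$ samples.*
3. *In type (W) with $\mathcal V=\{\theta\mathbf 1_S:S\in\mathcal E\}$ and $|S|\le K$,*
$$n^*\le n_{\rm scan}\le C\,n^*\log(2K).$$

*Proof.* Theorem 6(1) gives $1/\mu(\infty)\le Cn^*\log m$. Under the hypothesis of part 2, Theorem 6(2) gives $1/\mu(T)\le Cn\log m$ for $T=\max\{2p,m^{4D}\}$. Theorem 8 now yields parts 1 and 2. Part 3 replaces the greedy construction by a dimension-free one; see Appendix C. ∎

**Theorem 10 (The Logarithm Is Necessary).** *Each of the four types contains problems with $K$ arbitrarily large, $\log m\asymp\log K$, and $n_{\rm scan}\ge c\,n^*\log K$. In type (W), the alternatives have the form $\theta\mathbf 1_S$.*

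The construction is in Appendix D. Positivity is also necessary. For $\mathcal V=\{\pm\theta\}^p$ in white noise, the chi-square test needs $O(1+\theta^{-2}p^{-1/2})$ samples. Hoeffding's inequality and the covering argument of Appendix D give $n_{\rm scan}\ge c\,\theta^{-2}$.

### 3.3. Concrete Examples

Suppose each coordinate is indexed by at most $r$ vertices, and $\mathcal V$ consists of all relabelings of one array $v_0$. For $U\subseteq[d]$, let $\Pi_U$ average over the permutations that fix $U$ pointwise. Define
$$\rho_k=\max_{|U|\le k}\frac{\|\Pi_Uv_0\|^2}{|U|+1}.$$

**Corollary 11 (Every Hidden Pattern).** *If $n\rho_k\ge C\log d$, a scan with at most $d^k$ templates covers $\mathcal V$. If $nr\rho_{rD}\le c$, no polynomial of degree at most $D$ separates. Moreover, $R_n\ge1-C\sqrt{nr\rho_d}$.*

*Proof.* Let $U$ attain $\rho_k$, and take as templates the relabelings of $w=\Pi_Uv_0$. There are at most $d^{|U|}$ of them. As $\Pi_U$ is an orthogonal projection, $\langle w,v_0\rangle=\|w\|^2=(|U|+1)\rho_k$. The first claim follows from (4) in Appendix B.

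For the lower bounds, use the uniform prior in (1). If $U$ is the set of vertices appearing in $\alpha$, then $|U|+1\le rk$, and invariance gives $h_\alpha=\mathbb E[v^\alpha\Pi_Uv]$. Hence $\|h_\alpha\|^2\le rk\rho_{rD}(\mathbb Ev^\alpha)^2$ for $k\le D$. It follows that $a_k\le k!(r\rho_{rD})^k$, and Lemma 12 below applies. ∎

A nearly optimal test therefore guesses the positions of at most $k$ vertices and averages over the rest. For a graph $H$ in white noise, with $e(U)$ edges inside $U$,
$$\theta^{-2}\|\Pi_Uv_0\|^2=e(U)+\sum_{i\in U}\frac{e(i,U^c)^2}{d-|U|}+\frac{e(U^c)^2}{\binom{d-|U|}2}.$$
So, for $1\le k\le d/2$,
$$\theta^{-2}\rho_k\asymp\max_{1\le|U|\le k}\frac{e(U)}{|U|}+\frac{\deg_{\max}(H)^2}{d}+\frac{e(H)^2}{d^2}.$$
The first term interpolates between the weak and strong edge densities. The other two correspond to the degree and edge-count tests familiar from planted subgraph problems.

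**A gap with bounded densities.** Without symmetry, the two densities of Lu et al. do not decide whether a gap exists. Take the $k$-cliques on $N$ vertices, with $k=\lfloor\sqrt N\rfloor$. Move the $\binom N2$ possible edges onto disjoint pairs among $d=N(N-1)$ vertices, and use type (G) with a small coupling $\theta$. Every alternative is now a matching, so the weak and strong densities are $1/4$ and $1/2$.

The inner products are still proportional to those of the clique problem. The proof above gives $a_j^{1/j}\le C\theta^2j^2$. Hölder's inequality with $j=\lceil\log(m/\pi(\mathcal B))\rceil$ then gives $\mu(T)\le C\theta^2\log(mT)$. On the other hand, every prior has an atom of mass at least $N^{-k}$, so $\mu(\infty)\ge c\,\theta^2k/\log d$. The gap is polynomial in $d$.

## 4. Conclusion

For positive signals, scans lose at most a logarithmic factor against unrestricted tests and against low-degree polynomials. The edge density profile describes the resulting tradeoff for every family. Our computational lower bounds concern oracle algorithms and polynomials, and are not claims about all polynomial-time algorithms. We leave open composite null hypotheses and ferromagnetic models near or below the critical temperature.

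## Appendix A. Proof of Theorem 6

For type (F) we use the inequalities of Griffiths (1967) and Newman (1975):

**(GN)** In a ferromagnetic Ising model without external field and with covariance $\Sigma$, every mixed moment lies between zero and the corresponding moment of $N(0,\Sigma)$.

For a prior $\nu$, let $L_\nu$ be the mixture likelihood ratio of $n$ samples. Let $\chi^2_{n,D}$ be the squared null $L^2$ norm of the projection of $L_\nu-1$ onto polynomials of degree at most $D$. By Cauchy–Schwarz, no such polynomial separates when $\chi^2_{n,D}<1$, and $R_n\ge1-\frac12(\chi^2_{n,\infty})^{1/2}$. Write $Z=\langle v,v'\rangle\ge0$ and $a_k=\mathbb EZ^k$, with $v,v'$ independent draws from $\nu$.

**Lemma 12.** *(a) If $a_k\le k!\,b^k$ for all $k\le D$, where $D\le\infty$, and $nb\le1/16$, then $\chi^2_{n,D}\le10nb$.*

*(b) If $\|v\|\le1/2$ on $\mathcal V$, then $\chi^2_{1,\infty}\le2a_1$.*

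*Proof.* **Type (W).** Degree $k$ contributes $n^ka_k/k!$ to $\chi^2$. This gives (a). For (b), use $e^Z-1\le2Z$ on $[0,1/4]$.

**A formula for types (G) and (S).** Put $M=\Delta\Delta'$. A Gaussian integral gives $\mathbb E_0[L_\Delta L_{\Delta'}]=\det(I-M)^{-n/2}$. The Hermite generating function of one sample is
$$\mathbb E_\Delta e^{\langle t,X\rangle-\|t\|^2/2}=e^{t^\top\Delta t/2}.$$
So odd Hermite coefficients vanish, and those of degree $2k$ are homogeneous of degree $k$ in $\Delta$. Degree $2k$ therefore contributes the expected coefficient of $z^k$ in
$$\det(I-zM)^{-n/2}=\exp\Big(\frac n2\sum_{j\ge1}\frac{z^j}j\operatorname{tr}M^j\Big).\tag{2}$$

**Type (S).** That coefficient equals
$$\frac1{k!}\sum_{\sigma\in S_k}\ \prod_{\text{cycles }\gamma\text{ of }\sigma}\frac n2\operatorname{tr}M^{|\gamma|}.$$
Each product of traces is the inner product of $\Delta^{\otimes k}$ with a copy of $\Delta'^{\otimes k}$ whose $2k$ indices have been permuted. By independence and Cauchy–Schwarz, its expectation is at most $\|\mathbb E\Delta^{\otimes k}\|^2=a_k$. Thus degree $2k$ contributes at most $(n/2)_k\,a_k/k!$, where $(x)_k$ is the rising factorial.

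For $k\le n$, this is at most $(3nb/2)^k$. For $k>n$, the bound $Z\le1/4$ gives $a_k\le4^{n-k}a_n\le4^{n-k}(nb)^n$. Since $(n/2)_k/k!\le2^{n+k}$, the contribution is at most $2^{-k}(8nb)^n$. Summing proves (a).

When $n=1$, the contribution is at most $a_k\le4^{1-k}a_1$. This proves (b), also for type (G), which is a special case of (S) under the hypothesis of (b).

**Type (G).** Here $\|\Delta\|_{\rm op}\le1/2$. Let $\Gamma=\Delta-J=J^2(I-J)^{-1}$. Then $0\preceq\Delta^2\preceq\frac32\Gamma$ and $0\le\Gamma\le\Delta$. Using first the semidefinite order and then the entrywise order,
$$\|M\|^2=\operatorname{tr}(\Delta^2\Delta'^2)\le\tfrac94\langle\Gamma,\Gamma'\rangle\le\tfrac94Z .$$
For $j\ge2$ we have $\operatorname{tr}M^j\le\|M\|_{\rm op}^{j-2}\|M\|^2$. Hence $0\le\operatorname{tr}M^j\le36\cdot4^{-j}Z$ for every $j\ge1$.

The exponent in (2) thus has nonnegative coefficients, no constant term, and value at most $6nZ$ at $z=1$. So the coefficients of $z,\dots,z^D$ in (2) sum to at most $\sum_{i=1}^D(6nZ)^i/i!$. Taking expectations proves (a).

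**Type (F).** The multilinear monomials form an orthonormal basis under the null. By (GN), each coefficient of $L_\nu$ lies between zero and the corresponding Hermite coefficient for the Gaussian family with the same covariances. That family has type (S), so its bounds apply. ∎

**Parts 1 and 2.** For part 1, take $T=D=\infty$. Let $\bar\mu=2\mu(T)$, and choose a prior $\pi$ for which the maximum in Definition 5 is at most $\bar\mu$. For every unit vector $u$ and every $q\in(0,1]$ with $q\ge1/T$,
$$\pi\Big(\langle u,v\rangle>\sqrt{\bar\mu\log(m/q)}\Big)<q.\tag{3}$$
Otherwise this event $\mathcal B$ would have mass at least $q$ and satisfy $\|w_{\mathcal B}\|^2>\bar\mu\log(m/\pi(\mathcal B))$.

Apply (3) to the coordinate vectors with $q=1/(2p)$. With probability at least $1/2$, all coordinates satisfy
$$v_i^2\le\bar\mu\log(2pm)\le2m\bar\mu .$$
Let $\nu$ be $\pi$ conditioned on this event. Under $\nu$, the vector $v/\sqrt{\bar\mu}$ has $\ell_1$ norm at most $K\sqrt{2m}\le m^2$. By (3) with $q=m^{-4k}$, it satisfies Lemma 7 with $B=m^2$ and $b=5\log m$. Therefore
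$$a_k\le k!\,\big(60\,\mu(T)\log m\big)^k\qquad(k\le D).$$
Lemma 12(a) gives both parts. Part 1 is trivial when $n\mu(\infty)\log m$ exceeds a small constant.

**Part 3.** Choose $\pi$ as above, with $\bar\mu=2\mu(m^2T^2)$. The oracle answers with the null mean whenever that is allowed, and with the true mean otherwise.

Let $g$ be the $j$th query made under the null, with null mean $\bar a$. Suppose the answer $\bar a$ is not allowed under $v$. Put $a=\mathbb E_vg$ and $\delta=|a-\bar a|>\tau_j$. Then
$$\operatorname{Var}_0g\le\bar a(1-\bar a)\le a(1-a)+\delta<\frac{5n}{2\ell_j}\,\delta^2 .$$

Let $\mathcal B$ be the set of such $v$ for which $a-\bar a$ has a given sign, and suppose $\pi(\mathcal B)>0$. Averaging over $\mathcal B$, then using Cauchy–Schwarz and Lemma 12(b),
$$\frac{2\ell_j}{5n}\operatorname{Var}_0g<\big(\mathbb E_\pi[\mathbb E_vg\mid\mathcal B]-\bar a\big)^2\le2\|w_{\mathcal B}\|^2\operatorname{Var}_0g .$$
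So $\|w_{\mathcal B}\|^2>\ell_j/(5n)$. If $\pi(\mathcal B)\ge(mj)^{-2}$, then $\|w_{\mathcal B}\|^2\le3\bar\mu\ell_j<\ell_j/(5n)$, a contradiction.

The union of these sets over both signs and all $j$ has mass at most $2\sum_j(mj)^{-2}<1$. Some alternative therefore produces the same transcript as the null. ∎

## Appendix B. Proof of Theorem 8

Say that $w$ *catches* $v$ if $\langle w,v\rangle\ge\|w\|^2/2$. Each of our templates is either an average of members of $\mathcal V$, or a vector $xe_i$ with $x\le v_i$ for some $v\in\mathcal V$. For such a template and any $v$ that it catches,
$$P_0\Big(\langle w,\bar\phi\rangle\ge\frac{\|w\|^2}4\Big)\le2e^{-cn\|w\|^2},\qquad P_v\Big(\langle w,\bar\phi\rangle<\frac{\|w\|^2}4\Big)\le\frac{80}{n\|w\|^2}.\tag{4}$$

In type (W), both bounds are immediate. In the other types, $\langle w,\phi\rangle$ is a centered quadratic form whose matrix has operator norm at most $1/2$. The first bound is then the Hanson–Wright inequality. The second is Chebyshev's inequality, since for Gaussian samples
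$$\operatorname{Var}_v\langle w,\phi\rangle\le2\|I+\Delta\|_{\rm op}^2\|w\|^2\le5\|w\|^2.$$
The same variance bound holds in type (F) by (GN), because $w\ge0$.

**Choosing the templates.** Write $\mu=\mu(T)$ and $x^2=\mu\log(2pm)$. Include $xe_i$ whenever some alternative has $v_i\ge x$. Every alternative not yet caught satisfies $\|v\|^2\le Kx^2\le2m^2\mu$.

At step $t$, apply Definition 5 to the uniform prior on the uncaught alternatives. It gives a subfamily $\mathcal B_t$, of relative size $q_t\ge1/T$, whose average $w_t$ satisfies
$$\|w_t\|^2\ge\mu\log(m/q_t).$$
Include $w_t$. On $\mathcal B_t$, the ratio $\langle w_t,v\rangle/\|w_t\|^2$ has mean one and is at most $\sqrt2\,m$. So $w_t$ catches at least a fraction $1/(3m)$ of $\mathcal B_t$.

The number of uncaught alternatives is thus multiplied by at most $1-q_t/(3m)$ at step $t$. The process ends with
$$\sum_tq_t\le3m\log|\mathcal V|+1\le4m^2 .$$
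In particular, it takes at most $4m^2T$ steps. The full list satisfies
$$\|w\|^2\ge\mu\log m\ \text{ for each }w,\qquad\sum_we^{-\|w\|^2/\mu}\le5m.\tag{5}$$

**The risk.** When $cn\mu\ge1$, (4) and (5) bound the sum of the null probabilities by $10m^{2-cn\mu}$. Each alternative misses the half-space of a template that catches it with probability at most $80/(n\mu)$. This proves the claims about the scan.

**The oracle algorithm.** Order the templates by increasing norm. By (5), $\ell_j\le5\|w_j\|^2/\mu$. The variable $\langle w_j,\phi\rangle/\|w_j\|$ has subexponential norm at most $C$ under every hypothesis. It is a linear or quadratic function of a Gaussian vector, or, in type (F), its even moments are bounded by those of such a function through (GN).

Clip this variable at $\pm C\log(2n)$, which changes its mean by at most $1/n$. Rescale it to $[0,1]$ and submit it. Since $\|w_j\|\le1/2$, the answer determines the unclipped mean within
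$$C\log(2n)\,\tau_j+\frac1n\le\frac{C\log(2n)}{\sqrt{n\mu}}\,\|w_j\|<\frac{\|w_j\|}4 .$$
That mean is zero under the null and at least $\|w_j\|/2$ under any alternative caught by $w_j$. Thresholding at $\|w_j\|/4$ makes no error. ∎

## Appendix C. Proof of Theorem 9(3)

Let $W\sim N(0,I_p)$. We use the following form of the majorizing measure theorem (Talagrand, 1987). For every seminorm $\|\cdot\|_*$ on $\mathbb R^p$ there are vectors $z_1,z_2,\dots$ such that
$$\|z_j\|\le\frac{C\,\mathbb E\|W\|_*}{\sqrt{\log(j+1)}},\qquad\|y\|_*\le\sup_j|\langle z_j,y\rangle|\quad\text{for all }y.\tag{6}$$

Put $t=n^*\theta^2$ and $\lambda^2=C_0\,t\log(2K)$, where $C_0$ is a large constant. Let $\mathcal F$ be the convex set of even convex functions $F:\mathbb R^p\to[0,\infty)$ with $\mathbb EF(W)\le1$. We claim that some $F\in\mathcal F$ satisfies $F(\lambda\mathbf 1_S)>10$ for all $S\in\mathcal E$.

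If not, the minimax theorem gives a prior $\pi$ with $\mathbb E_\pi F(\lambda\mathbf 1_S)\le10$ for every $F\in\mathcal F$. Taking $F(y)=e^{-x^2/2}\cosh(x\langle u,y\rangle)$ for a unit vector $u$ shows that
$$\pi\big(\langle u,\lambda\mathbf 1_S\rangle\ge x\big)\le20e^{-x^2/2}\qquad(x>0).\tag{7}$$
Let $Y=|S\cap S'|$ for independent draws from $\pi$. There are two cases.

- If $\lambda\le100K$, then by (7), Lemma 7 applies to $\lambda\mathbf 1_S$ with $B=100K^2$ and $b=6\log B$. Thus $\mathbb Ee^{tY}\le\sum_{k\ge0}(36t\log B/\lambda^2)^k<2$.
- If $\lambda>100K$, apply (7) to $u=\mathbf 1_\alpha/\sqrt{|\alpha|}$ to get $\pi(\alpha\subseteq S)\le20e^{-\lambda^2|\alpha|/2}$. Sum over the possible nonempty intersections $\alpha\subseteq S'$, using $t\le\lambda^2/4$. This gives $\mathbb Ee^{tY}\le1+20[(1+e^{-\lambda^2/4})^K-1]<2$.

In both cases $\chi^2_{n^*,\infty}=\mathbb Ee^{tY}-1<1$. Then $R_{n^*}>1/2$, a contradiction. This proves the claim.

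The set $\{F\le10\}$ is symmetric and convex, and has Gaussian measure at least $0.9$. Its gauge is a seminorm with $\|\lambda\mathbf 1_S\|_*\ge1$ for all $S\in\mathcal E$. It also satisfies $\mathbb E\|W\|_*\le C$, since the mean and median of a Gaussian seminorm are comparable. By (6), each $S$ has an index $j$ with $|\langle z_j,\lambda\mathbf 1_S\rangle|\ge1/2$.

Take $n\ge C_1^2\lambda^2/\theta^2$, and use the half-spaces $\pm\langle z_j,\sqrt n\,\bar\phi\rangle\ge C_1/4$. Each has null probability at most $(j+1)^{-cC_1^2}$. Each alternative misses its own half-space with at most the same probability. Keep one half-space per alternative. For a large constant $C_1$, this is a covering scan with $n\le Cn^*\log(2K)$. ∎

## Appendix D. Proof of Theorem 10

**The family.** Let $N_i=100^{2^i}$. Build a rooted tree of depth $h$ in which each node at depth $i-1$ has $4N_i^2$ children, split into $N_i$ groups of size $4N_i$. Under an alternative, the root is active and each active node activates exactly one child in each group. Under the null, no node is active.

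In type (W), the coordinates are the leaves and $v=\theta\mathbf 1_S$, where $S$ is the set of active leaves and $\theta\le1$. Then $K=\prod_iN_i$ and $p=4^hK^2$, so $\log m\asymp\log K\asymp2^h$.

**A test with $O(\theta^{-2})$ samples.** We flag nodes from the bottom up. An inactive node at depth $i$ will be flagged with a known probability $\alpha_i\le\alpha=10^{-4}$. An active node will be flagged with probability at least $3/4$. At the leaves, thresholding achieves this once $n\theta^2\ge C$.

Flag a node at depth $i-1$ if at least $4N_i^2\alpha_i+N_i/4$ of its children are flagged. The children's flags are independent. If the node is inactive, Bernstein's inequality bounds its flagging probability by
$$\exp\Big(-\frac1{128\alpha+3/N_i}\Big)\le\alpha .$$
If it is active, the count has mean at least $4N_i^2\alpha_i+N_i/2$ and variance at most $4N_i^2\alpha+N_i$. By Chebyshev's inequality, the node is missed with probability at most $16(4\alpha+1/N_i)\le1/4$. The flag of the root is therefore a test with risk at most $1/2$, and $n^*\le C\theta^{-2}$.

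**Linear statistics are concentrated.** For $y\in\mathbb R^N$ and a uniform index $\iota\in[N]$,
$$\log\mathbb Ee^{y_\iota-\mathbb Ey_\iota}\le\frac{2\|y\|^2}{\log N}.\tag{8}$$
To see this, center $y$, which does not increase its norm. If $\|y\|\ge\frac12\log N$, bound the left side by $\|y\|$. Otherwise use $e^{y_\iota}\le1+y_\iota+\frac12\sqrt N\,y_\iota^2$.

Now make all choices of active children uniformly and independently. For a node $a$ at depth $i$, let $z_a$ be the mean indicator vector of the active leaves below $a$, given that $a$ is active. At a fixed depth these vectors have disjoint supports, and
$$\|z_a\|^2=\prod_{j>i}\frac{4N_j^2}{(4N_j)^2}=4^{i-h}.$$

Fix $u$ with $\|u\|\le1$. Let $M_i$ be the sum of $\langle u,z_a\rangle$ over the active nodes at depth $i$. This is a martingale with $|M_0|\le2^{-h}$ and $M_h=\langle u,\mathbf 1_S\rangle$. Over all nodes at depth $i$, we have $\sum_a\langle u,z_a\rangle^2\le4^{i-h}$. Applying (8) to each group, level by level,
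$$\log\mathbb Ee^{\beta(M_h-M_0)}\le2\beta^2\sum_{i=1}^h4^{i-h}2^{-i}\le4\beta^22^{-h}.$$
Consequently, for $x>0$,
$$\mathbb P\big(\langle u,\mathbf 1_S\rangle\ge2^{-h}+x\big)\le e^{-2^hx^2/16}.\tag{9}$$

**No scan covers.** The rescaled sample mean has law $N(\lambda\mathbf 1_S,I)$, where $\lambda^2=n\theta^2$. Suppose $\lambda^2\le\varepsilon2^h$ for a small absolute constant $\varepsilon$. Consider half-spaces $\{\langle u_j,y\rangle\ge t_j\}$ with $\|u_j\|=1$ and total null probability $\sum_j\bar\Phi(t_j)\le1/3$, where $\bar\Phi$ is the standard normal tail. Then every $t_j\ge0.4$.

The $j$th half-space has probability at least $1/2$ under $S$ only if $\lambda\langle u_j,\mathbf 1_S\rangle\ge t_j$. Since $\lambda2^{-h}\le t_j/2$, (9) bounds the prior probability of this event by
$$e^{-t_j^2/(64\varepsilon)}\le\bar\Phi(t_j).$$
These bounds sum to less than one. So some alternative gives every half-space probability below $1/2$. Hence $n_{\rm scan}\ge\varepsilon2^h\theta^{-2}\ge c\,n^*\log K$.

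**The other types.** Identify the leaves with the edges of a perfect matching, and put coupling $\theta$ on the edges in $S$. For small $\theta$, the Gaussian model has types (G) and (S), and the Ising model has type (F). Different pairs are independent, so the flagging test again gives $n^*\le C\theta^{-2}$.

Fix $h$, and suppose covering scans with $n\theta^2\le\varepsilon2^h$ existed along a sequence $\theta\to0$. Then $n\to\infty$, and we may assume $\sqrt n\,\theta\to\lambda$. Keep at most $|\mathcal V|$ half-spaces in each scan.

By the central limit theorem, $\sqrt{n/2}\,\bar\phi$ converges under the null to a standard Gaussian on the symmetric matrices, with zero diagonal in type (F). Under $S$, the limit is shifted by $\lambda A_S/\sqrt2$, an isometric copy of $\lambda\mathbf 1_S$. The convergence is uniform over half-spaces.

For small $\theta$, the retained half-spaces therefore have total null probability at most $1/3$ in the limit model, and each alternative gives one of them probability at least $1/2$. This contradicts the white noise argument. So the lower bound on $n_{\rm scan}$ holds for all sufficiently small $\theta$. ∎
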